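# Typical synchronization of multi-agent systems with odd nonlinear interactions: a mixing-time threshold on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when $N$ agents that average a monotone signal of their neighbors' states synchronize from a uniformly random initial condition. The graphs are undirected, with comparable degrees much larger than $\log N$ and a spectral gap bounded away from zero. The signal is odd and Lipschitz, and its derivative is Hölder at the origin, where it equals $\kappa>1$. The known criterion for synchronization from every initial condition involves the second eigenvalue $\lambda_2$ of the random walk. For typical initial conditions, we show that the relevant quantity is $\lambda_{\rm eff}=1-\log N/t_{\rm mix}$, where $t_{\rm mix}$ is the uniform mixing time. If $\limsup\kappa\lambda_{\rm eff}<1$, then with high probability all agents converge to one value and their disagreement decays uniformly in $N$. If $\liminf\kappa\lambda_{\rm eff}>1$, the disagreement first fades and then returns to order one, at least temporarily. For degrees $N^\alpha$, synchronization follows when $\limsup\lambda_2<\alpha+(1-\alpha)/\kappa$. This bound is optimal: beyond it, some regular graphs split permanently under the saturated linear signal. For the discontinuous sign signal and $\alpha>2/3$, we prove that the corresponding threshold is $\lambda_2=\alpha$.

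**Index Terms:** Consensus dynamics, Nonlinear interactions, Basins of attraction, Mixing time, Quantized communication.

## I. INTRODUCTION

Agents that average the exact states of their neighbors reach agreement on a connected network [1]. This can fail when they only observe a distorted signal of those states. Quantized signals can sustain disagreement [2], [3]. For the quantized model of [3], consensus is proved on complete and complete bipartite graphs, and a general criterion is left open. Smooth odd sigmoids also generate multiple equilibria, which have been studied mainly through bifurcations [4]–[6].

Couthures, Varma, Lasaulce and Morărescu [7] proposed a common framework, the dynamics $\dot x=D^{-1}As(x)-x$ with $s$ non-decreasing. They obtained global synchronization when $s$ underestimates the state. For overestimating signals, their result on general graphs requires all agents to start with the same sign. From random initial states, their simulations show synchronization in one example and disagreement in another. They left signals that are not underestimating, and non-smooth signals, for future work.

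The worst case has since been settled. If $s$ is $K$-Lipschitz and $\lambda_2$ is the second largest eigenvalue of $D^{-1}A$, then $K\lambda_2<1$ guarantees synchronization, and this condition is sharp [8]. In [9], the regime $K\lambda_2>1$ is used with random initial states to detect communities. However, the existence of a clustered equilibrium says nothing about the size of its basin, a question long studied for oscillators [10]. Graph limits give approximate synchronization on quasirandom graphs [11], where the spectral obstruction is absent. Unanimity from random opinions is also known for discrete majority dynamics on sufficiently dense random graphs [12], [13].

This paper determines when a typical initial condition synchronizes on a given graph, in the regime where stable disagreement is possible. Its contributions are the following.

1. For odd signals that are regular at the origin, on expanders with comparable superlogarithmic degrees, we find the threshold for synchronization uniformly in $N$. It is $\kappa\lambda_{\rm eff}=1$. Both directions hold for every such signal and every such graph sequence (Theorem 1).
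2. For degrees $N^\alpha$, the worst-case bound $1/K$ on $\lambda_2$ is replaced by $\alpha+(1-\alpha)/\kappa$, which does not vanish for steep signals (Corollary 1). Beyond this bound, we construct graphs that split permanently under the saturated linear signal (Theorem 2).
3. For the sign signal and $\alpha>2/3$, we prove that the threshold is $\lambda_2=\alpha$ in the same sense. Below it, the degree-weighted initial majority wins (Theorem 3).

The mechanism is a race. The states first collapse toward the unstable origin. The network average then starts from size $N^{-1/2}$ and grows fastest, while community averages start larger and grow more slowly. A related escape from random data was analyzed for the Allen–Cahn equation in [14]. Bounding the dependence on the data by a heat kernel and then applying a Gaussian inequality is also a known method for that equation; see [15]. Here every agent must be controlled, with vanishing relative error, over a time of order $\log N$.

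Section II states the model and the assumptions. Section III-A develops the estimates, III-B proves the threshold, III-C constructs permanent disagreement, and III-D treats the sign signal. Section IV concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for the canonical basis and $\mathbf 1$ for the all-ones vector. Inequalities between vectors or matrices are entrywise, and scalar functions act on vectors entrywise. We set $y^+=\max(y,0)$, $\operatorname{sat}(y)=\max(-1,\min(1,y))$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Constants $C$ do not depend on $N$, which is always large. The symbol $N^{-\Omega(1)}$ denotes a quantity bounded by a fixed negative power of $N$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

## II. PROBLEM FORMULATION

Consider a sequence of simple, connected, undirected graphs whose vertex sets $\mathcal V$ have size $N\to\infty$. Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_i)$ the degree matrix and $P=D^{-1}A$. The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. Set $d=\min_id_i$ and $\pi_i=d_i/\sum_jd_j$, so that $\pi^\top P=\pi^\top$. The agents follow

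$$\dot x=Ps(x)-x,\qquad x(0)=\xi, \tag{1}$$

where $\xi$ is uniform on $[-1,1]^N$. This cube is forward invariant [7], so $|\dot x_i|\le2$. Only $\xi$ is random, so probabilities are relative volumes of sets of initial conditions.

**Assumption 1.** There are constants $\Delta,\gamma>0$ such that $\max_id_i\le\Delta d$ and $\lambda_2\le1-\gamma$. Moreover, $d/\log N\to\infty$.

**Assumption 2.** The signal $s:[-1,1]\to[-1,1]$ is independent of $N$, odd, non-decreasing and $K$-Lipschitz. There are $\kappa>1$ and $L,\beta>0$ such that $|s'(y)-\kappa|\le L|y|^\beta$ for almost every $y$.

Since $s$ is Lipschitz, the last condition only constrains it near $0$, where it overestimates the state. Elsewhere, $s$ may be non-smooth, much steeper than $\kappa$, and have any number of fixed points. Examples are $\tanh(\kappa y)$ and $\operatorname{sat}(\kappa y)$.

Let $H_\tau=e^{-\tau(I-P)}$ be the heat kernel of the graph, and let

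$$\chi(\tau)=\max_iH_\tau(i,i)/\pi_i-1 .$$

By reversibility, $\chi(\tau)=\max_{i,j}|H_\tau(i,j)/\pi_j-1|$.

**Definition 1.** The *uniform mixing time* $t_{\rm mix}$ is given by $\chi(t_{\rm mix})=1/2$. The *effective eigenvalue* is

$$\lambda_{\rm eff}=1-\frac{\log N}{t_{\rm mix}} .$$

**Definition 2.** The dynamics *synchronizes uniformly* if, for every $\varepsilon>0$, there is a time $t_\varepsilon$ independent of $N$ such that w.h.p. $\operatorname{osc}x(t)\le\varepsilon$ for all $t\ge t_\varepsilon$.

Let $v_k$ be orthonormal eigenvectors of $D^{-1/2}AD^{-1/2}$. The spectral measure at vertex $i$ is $\nu_i=\sum_kv_k(i)^2\delta_{\lambda_k}$.

**Lemma 1.** Under Assumption 1, every real function $f$ on the spectrum satisfies

$$\Delta^{-1}\!\int f^2d\nu_i\le\|e_i^\top f(P)\|^2\le\Delta\!\int f^2d\nu_i,\qquad \|f(P)\|\le\sqrt\Delta\max_k|f(\lambda_k)|. \tag{2}$$

Moreover, $\nu_i(\{1\})=\pi_i\in[(\Delta N)^{-1},\Delta/N]$ and $\int\mu^2d\nu_i(\mu)\le1/d$. For $\tau,u\ge0$,

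$$\chi(\tau+u)\le e^{-\gamma u}\chi(\tau),\qquad \int_{\mu<1}(e^{\tau\mu}-1)^2d\nu_i\le\frac{\tau^2e^{2\tau\lambda_2^+}}{d}. \tag{3}$$

*Proof.* The identity $f(P)=D^{-1/2}f(D^{-1/2}AD^{-1/2})D^{1/2}$ gives (2). We have $v_1(i)^2=\pi_i$ and $\int\mu^2d\nu_i=(P^2)_{ii}\le1/d$. Then (3) follows from $H_\tau(i,i)=\int e^{-\tau(1-\mu)}d\nu_i$ and $|e^y-1|\le|y|e^{y^+}$. ∎

The same representation gives $\chi(\tau)\le\Delta Ne^{-(1-\lambda_2)\tau}$, hence $\lambda_{\rm eff}\le\lambda_2+o(1)$. We will see that $\lambda_{\rm eff}$ can be much smaller than $\lambda_2$.

## III. ANALYSIS

### A. Dependence on the initial condition

We regard the state at a given time as a function of $\xi$. Upper bounds on its slopes will show that it is small, and lower bounds will show that it is not too small.

**Lemma 2.** Let $F:[-1,1]^N\to\mathbb R$ be Lipschitz.

1. For $u>0$, $\mathbb P(|F(\xi)-\mathbb EF|>u\operatorname{Lip}F)\le2e^{-u^2/2}$. If $F$ is odd, then $\mathbb EF=0$.
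2. Let $\ell>0$ and let $v\ge0$ be a unit vector. Suppose that $F(\xi')-F(\xi)\ge\ell\,v^\top(\xi'-\xi)$ whenever $\xi'\ge\xi$. Then, for $0<\varepsilon<1$,
$$\mathbb P(|F(\xi)|\le\varepsilon\ell)\le8/\log(1/\varepsilon)+4\sqrt\varepsilon .$$

*Proof.* Write $\xi=\phi(g)$, where $g$ is a standard Gaussian vector and $(1+\phi)/2$ is the normal distribution function. Then $\frac12e^{-y^2/2}\le\phi'(y)\le1$, and item 1 is the Gaussian concentration inequality [16].

For item 2, write $g=g^\perp+Zv$, with $Z$ standard normal and independent of $g^\perp$. The variable $Y=\sum_kv_k^2(g^\perp_k)^2$ has mean at most $1$. By Jensen's inequality, $F$ increases in $Z$ at rate at least

$$\ell\sum_kv_k^2\phi'(g_k)\ge\frac\ell2\exp\Big(-\frac12\sum_kv_k^2g_k^2\Big)\ge\frac\ell2e^{-Y-Z^2}.$$

If $Y\le M$, the values $Z\in[-\sqrt M,\sqrt M]$ with $|F|\le\varepsilon\ell$ therefore fill a length at most $4\varepsilon e^{2M}$. By Markov's inequality, the probability in question is at most $2/M+4\varepsilon e^{2M}$. Take $M=\frac14\log(1/\varepsilon)$. ∎

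By item 1, any family of at most $N^3$ functions satisfies, simultaneously and w.h.p.,

$$|F-\mathbb EF|\le3\sqrt{\log N}\operatorname{Lip}F. \tag{4}$$

On time intervals of length $O(\log N)$, we apply (4) at every vertex and on a grid of mesh $1/N$. Since $|\dot x_i|\le2$, the resulting bounds on $x$ extend to all times with an error $O(1/N)$.

To obtain slope bounds valid on the whole cube, we truncate the signal. Given a piecewise continuous radius $r(t)\in(0,1]$, let $s_t$ equal $s$ on $[-r(t),r(t)]$ and continue it affinely with slope $\kappa$ outside. The slopes of $s_t$ lie in $[0,K]$ and within $Lr(t)^\beta$ of $\kappa$. Let $y(t;\xi)$ solve

$$\dot y=Ps_t(y)-y,\qquad y(0)=\xi .$$

Then $y$ is odd in $\xi$. By uniqueness, $x=y$ as long as $\|x(t)\|_\infty\le r(t)$. In particular, $r\equiv1$ gives $y=x$.

**Lemma 3.** Suppose that the slopes of $s_t$ lie in $[m_-(t),m_+(t)]\subset[0,\infty)$. For any $\xi,\xi'$, we have $y(t;\xi')-y(t;\xi)=J(t,0)(\xi'-\xi)$, where $J$ is a transition matrix satisfying, for $u\le t$,

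$$e^{-(t-u)}\exp\Big(P\!\int_u^tm_-\Big)\le J(t,u)\le e^{-(t-u)}\exp\Big(P\!\int_u^tm_+\Big).$$

*Proof.* The difference of the two solutions solves $\dot v=(P\operatorname{diag}(m(t))-I)v$, where each $m_j(t)\in[m_-(t),m_+(t)]$ is a secant slope of $s_t$. Since $P\ge0$, the bounds follow term by term in the Peano–Baker series of $e^{t-u}J(t,u)$. ∎

In particular, the flow of (1) preserves order. We first deduce that the agents collapse toward the origin.

**Proposition 1.** Let Assumptions 1 and 2 hold, and set $t_N=\frac1{8K}\log(d/\log N)\to\infty$. Then w.h.p. $\|x(t)-e^{-t}\xi\|_\infty=o(1)$ uniformly on $[0,t_N]$.

*Proof.* Lemma 3 gives $0\le J(t,0)-e^{-t}I\le e^{KtP}-I$. By Lemma 1, the odd function $x_i(t)-e^{-t}\xi_i$ has Lipschitz constant at most $\sqrt{\Delta/d}\,Kte^{Kt}\le\sqrt{\Delta/d}\,e^{2Kt}$. Thus (4) bounds it by $C(\log N/d)^{1/4}$. ∎

### B. Synchronization induced by mixing

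The origin is unstable, so this first agreement is only provisional. The next theorem determines whether the agents leave the origin together. Let $c$ be the smallest positive fixed point of $s$. It exists because $\kappa>1$ and $s(1)\le1$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. If $\limsup\kappa\lambda_{\rm eff}<1$, then $x(t)$ converges to $c\mathbf 1$ or to $-c\mathbf 1$, each with probability $\frac12-o(1)$. Moreover, w.h.p.
$$\sup_{t\ge0}\ \max_{i,j}\big|x_i(t)-x_j(t)-e^{-t}(\xi_i-\xi_j)\big|=o(1). \tag{5}$$
In particular, the dynamics synchronizes uniformly.
2. If $\liminf\kappa\lambda_{\rm eff}>1$, there is a constant $r_0>0$ such that w.h.p. $\operatorname{osc}x(t)\ge r_0$ for some $t\ge t_N$. In particular, the dynamics does not synchronize uniformly.

*Proof.* Define $T$ by $e^{(\kappa-1)T}=\sqrt N$. Then $\kappa\lambda_{\rm eff}<1$ is equivalent to $t_{\rm mix}<2\kappa T$.

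**1)** Choose $\varepsilon\in(0,1/3)$ such that $t_{\rm mix}\le2\kappa(1-3\varepsilon)T$. Set

$$t_0=\varepsilon T,\qquad t_1=(1-\varepsilon)T,\qquad a=\tfrac14\min\{1,\varepsilon(\kappa-1)\},$$

so that $e^{4at_1}\le N^{\varepsilon/2}$. We truncate at radius $r(t)=\min(1,2e^{-at})$. The slope error $\eta(t)=Lr(t)^\beta$ then has a finite integral $B$ over $[0,\infty)$, independent of $N$.

*Step 1: the truncation is inactive until $t_1$.* By Lemma 3, the odd function $y_i(t)-e^{-t}\xi_i$ has Lipschitz constant at most $\|e_i^\top f_t(P)\|$, where

$$f_t(\mu)=e^{-t}\big(e^{(\kappa t+B)\mu}-1\big).$$

Let $t\le t_1$. If $\kappa\mu\le1-2a$, then

$$|f_t(\mu)|\le|\mu|(\kappa t+B)e^{B-2at}\le C|\mu|e^{-at}.$$

If $\kappa\mu>1-2a$, then $0\le f_t(\mu)\le e^{B-2at}e^{(\kappa\mu-1+2a)t_1}$. Since $2\kappa t_1\ge t_{\rm mix}$,

$$\int e^{2(\kappa\mu-1)t_1}d\nu_i=e^{2(\kappa-1)t_1}H_{2\kappa t_1}(i,i)\le CN^{-\varepsilon}.$$

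Lemma 1 now gives $\|e_i^\top f_t(P)\|^2\le Ce^{-2at}(d^{-1}+N^{-\varepsilon/2})$. By (4), w.h.p. $\|y(t)-e^{-t}\xi\|_\infty\le o(1)e^{-at}$ at all grid times up to $t_1$.

Let $[0,t^*]$ be the largest subinterval of $[0,t_1]$ starting at $0$ on which $\|x(t)\|_\infty\le2e^{-at}$. On it we have $x=y$. Since $1/N=o(e^{-at_1})$, it follows that

$$\|x(t)-e^{-t}\xi\|_\infty\le o(1)e^{-at}\qquad(0\le t\le t^*). \tag{6}$$

Hence $\|x(t^*)\|_\infty<2e^{-at^*}$, which forces $t^*=t_1$.

*Step 2: the agents are aligned at $t_1$.* Put $u=t_1-t_0$, $B_0=\int_{t_0}^\infty\eta$ and $\Lambda=N^{-1/2}e^{(\kappa-1)t_1}$. By (3) and the exponential decay of $\eta$, there is $\delta>0$ such that

$$\chi(2\kappa u)\le N^{-4\delta},\qquad B_0\le N^{-2\delta}.$$

Then (2) yields

$$\|e_i^\top H_{\kappa u}\|\le CN^{-1/2},\qquad \|(e_i-\pi)^\top H_{\kappa u}\|\le CN^{-1/2-2\delta}.$$

By Lemma 3, both $e^{-(\kappa-1)u}J(t_1,t_0)$ and $H_{\kappa u}$ lie between $H_{\kappa u}e^{-B_0P}$ and $H_{\kappa u}e^{B_0P}$. Row $i$ of their difference therefore has norm at most

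$$\|e_i^\top H_{\kappa u}\|\,\|e^{B_0P}-e^{-B_0P}\|\le CN^{-1/2-2\delta}.$$

The same bound holds for the $\pi$-average of the rows. Also, $\|J(t_0,0)\|\le Ce^{(\kappa-1)t_0}$ by Lemma 3 and (2). Since $J(t_1,0)=J(t_1,t_0)J(t_0,0)$, we obtain

$$\|(e_i-\pi)^\top J(t_1,0)\|\le CN^{-2\delta}\Lambda .$$

The function $y_i(t_1)-\pi^\top y(t_1)$ is odd. By (4), its absolute value is w.h.p. at most $CN^{-2\delta}\Lambda\sqrt{\log N}$ for all $i$.

On the other hand, $\pi^\top J(t_1,0)\ge e^{-B}e^{(\kappa-1)t_1}\pi^\top$ and $\|\pi\|\ge N^{-1/2}$. Item 2 of Lemma 2 gives $|\pi^\top y(t_1)|\ge N^{-\delta}\Lambda$ w.h.p. With Step 1, we conclude that w.h.p., uniformly in $i$,

$$x_i(t_1)=(1+o(1))\,\pi^\top x(t_1),\qquad 0<|\pi^\top x(t_1)|=o(1).$$

*Step 3: the agents leave together.* By symmetry, assume that $\pi^\top x(t_1)>0$. Let $\varphi_-$ and $\varphi_+$ solve $\dot\varphi=s(\varphi)-\varphi$, starting at time $t_1$ from the smallest and the largest entry of $x(t_1)$. The vectors $\varphi_\pm\mathbf 1$ solve the differential equation in (1), so

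$$\varphi_-(t)\mathbf 1\le x(t)\le\varphi_+(t)\mathbf 1\qquad(t\ge t_1).$$

Both bounds increase to $c\mathbf 1$, which proves convergence. Near $0^+$ we have $s(\varphi)-\varphi\ge(\kappa-1)\varphi/2$. Thus $\varphi_+$ is a time shift of $\varphi_-$ by at most

$$\frac2{\kappa-1}\log\frac{\varphi_+(t_1)}{\varphi_-(t_1)}=o(1).$$

As $|\dot\varphi_-|\le2$, we get $\sup_{t\ge t_1}\operatorname{osc}x(t)=o(1)$. Together with (6), this proves (5). The two limits are equally likely because the flow is odd.

**2)** Now $t_{\rm mix}\ge2\kappa(1+\varepsilon)T$ for some $\varepsilon>0$. By (3), $\chi(2\kappa T)\ge N^{4\delta}$ for some $\delta\in(0,1/2)$. Since $H_\tau(i,i)$ is non-increasing in $\tau$, some vertex $i$ satisfies

$$H_\tau(i,i)\ge N^{4\delta-1}/\Delta\qquad(0\le\tau\le2\kappa T).$$

Set $\eta=\delta(\kappa-1)$ and choose $r_0\in(0,1/2)$ with $L(2r_0)^\beta\le\eta$. Put $t_0=\log(1/r_0)$ and $t_1=(1-\delta)T$. We truncate at radius $1$ before $t_0$ and at radius $2r_0$ afterwards.

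For $t\le t_1$, Lemma 3 gives

$$\operatorname{Lip}(\pi^\top y(t))\le CN^{-1/2}e^{(\kappa-1+\eta)t_1}=CN^{-\delta^2/2}.$$

So w.h.p. $\pi^\top y(t)=o(1)$ at all grid times up to $t_1$.

With $\theta=(\kappa-\eta)(t_1-t_0)\le\kappa T$, Lemma 3 also gives $J(t_1,0)\ge e^{-t_1}e^{\theta P}$. Row $i$ of this lower bound has squared norm at least

$$\Delta^{-1}e^{2\theta-2t_1}H_{2\theta}(i,i)\ge C^{-1}N^{(1-\delta)^2+4\delta-1}\ge C^{-1}N^{2\delta}.$$

By item 2 of Lemma 2, w.h.p. $|y_i(t_1)|>1$, and so $y(t_1)\ne x(t_1)$. Consequently, $\|x\|_\infty$ exceeds $2r_0$ somewhere in $[t_0,t_1]$.

By Proposition 1, $\|x\|_\infty\le r_0+o(1)$ on $[t_0,t_N]$. The first time $t^*\ge t_0$ at which $\|x\|_\infty=2r_0$ thus lies in $(t_N,t_1]$. Up to that time $x=y$, so $\pi^\top x(t^*)=o(1)$ and $\operatorname{osc}x(t^*)\ge r_0$. ∎

Two agents with identical neighborhoods satisfy $x_i-x_j=e^{-t}(\xi_i-\xi_j)$ exactly; compare [7, Proposition 5]. By (5), below the threshold every pair of agents behaves in this way up to a vanishing error. The threshold depends on the signal only through its slope at the origin.

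We now express the criterion through the degree and the second eigenvalue.

**Definition 3.** Let $\alpha\in(0,1]$ and $\lambda\in[0,1)$. An *$(\alpha,\lambda)$-family* is a graph sequence with $\max_id_i=O(d)$, $d=N^{\alpha+o(1)}$ and $\lambda_2\le\lambda+o(1)$.

Every such family satisfies Assumption 1.

**Corollary 1.** Under Assumption 2, the conclusions of item 1 of Theorem 1 hold on every $(\alpha,\lambda)$-family with

$$\lambda<\lambda_c:=\alpha+\frac{1-\alpha}\kappa .$$

In particular, if $\lambda\le\alpha$, they hold for each signal satisfying Assumption 2, however steep.

*Proof.* From $e^{\tau\mu}\le2+2(e^{\tau\mu/2}-1)^2$ and (3),

$$\chi(\tau)\le\Delta Ne^{-\tau}\big(2+\tau^2e^{\tau\lambda_2^+}/d\big).$$

Hence $t_{\rm mix}\le\big(\max\{1,\frac{1-\alpha}{1-\lambda}\}+o(1)\big)\log N$. This maximum is smaller than $\kappa/(\kappa-1)$ exactly when $\lambda<\lambda_c$. ∎

**Remark 1.** Join two cliques of size $N/2$ by a regular bipartite graph, so that each agent has about $1\%$ of its neighbors in the other clique. Then $\alpha=1$ and $\lambda_2\approx0.98$. If $s(y)=\operatorname{sat}(\kappa y)$ and $\kappa\lambda_2>1$, the state equal to $\pm\lambda_2$ on the two cliques is an equilibrium. It is exponentially stable, since $s$ is locally constant there. Nevertheless, by Corollary 1, the relative volume of its basin tends to $0$ for every fixed $\kappa$. Thus (1) can have stable clustered equilibria that a random start almost never reveals.

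### C. Persistent disagreement induced by the graph structure

Item 2 of Theorem 1 does not exclude a later return to agreement. We now show that $\lambda_c$ is optimal even for asymptotic synchronization. The examples are disjoint cliques joined by a random Cayley expander in the manner of [17].

Fix $\alpha,\lambda\in(0,1)$. Let $\mathcal V=\mathbb Z_2^k$ and $N=2^k$, and let $W$ be a subgroup of size $q=2^{\lfloor\alpha k\rfloor}$. We call its cosets *blocks*.

A nontrivial character has average $0$ or $-q/(N-q)$ on $\mathcal V\setminus W$. By Hoeffding's inequality for sampling without replacement [18] and a union bound, there is a set $S\subset\mathcal V\setminus W$ of size $\lceil q(1-\lambda)/\lambda\rceil$ on which every nontrivial character has average at most

$$\zeta:=2q/N+2\sqrt{\log N/|S|}=N^{-\Omega(1)}$$

in absolute value. Let $\mathcal G_{\alpha,\lambda}$ be the graph in which $i\ne j$ are adjacent when $i-j\in W\cup S$. Then

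$$P=pP_{\rm in}+(1-p)P_{\rm out},\qquad p=\frac{q-1}{q-1+|S|}\to\lambda,$$

where $P_{\rm in}$ and $P_{\rm out}$ average over the neighbors inside and outside the block.

The characters diagonalize these matrices and fall into three classes.

| Characters | Proportion | Eigenvalue of $P$ | Eigenvalue of $P_{\rm out}$ |
|---|---|---|---|
| trivial | $1/N$ | $1$ | $1$ |
| nontrivial, constant on blocks | $1/q-1/N$ | $p+O(\zeta)$ | $O(\zeta)$ |
| all others | $1-1/q$ | $O(\zeta)$ | $O(\zeta)$ |

So $\mathcal G_{\alpha,\lambda}$ is a regular $(\alpha,\lambda)$-family with $\lambda_2\to\lambda$. For a matrix diagonalized by the characters, the squared norm of each row is the mean of the squared eigenvalues.

**Theorem 2.** Let $\alpha\in(0,1)$, $\kappa>1$, $\lambda_c<\lambda<1$ and $s(y)=\operatorname{sat}(\kappa y)$. On $\mathcal G_{\alpha,\lambda}$, w.h.p. there are sets $\mathcal V_+$ and $\mathcal V_-$, each containing $(\frac12+o(1))N$ agents, such that

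$$\liminf_{t\to\infty}\,(\pm x_i(t))\ge\lambda-o(1)\qquad\text{for all }i\in\mathcal V_\pm .$$

*Proof.* The condition $\lambda>\lambda_c$ reads $\kappa\lambda-1>\alpha(\kappa-1)$. Define $t_1$ and $t_2$ by

$$q^{-1/2}e^{(\kappa p-1)t_1}=\frac1{\log N},\qquad t_2=t_1+\frac{5\log\log N}{\kappa\lambda-1}.$$

The condition then gives $N^{-1/2}e^{(\kappa-1)t_2}=N^{-\Omega(1)}$. Let $M_t=e^{t(\kappa P-I)}$. The table yields

$$\max_{t\le t_2}\|e_i^\top P_{\rm out}M_t\|=N^{-\Omega(1)},\qquad \max_{t\le t_1}\|e_i^\top(M_t-e^{-t}I)\|\le\frac C{\log N}. \tag{7}$$

*Step 1: the outside influence is negligible.* For the untruncated system, Lemma 3 gives $e^{-t}I\le J(t,0)\le M_t$. Hence, for any Lipschitz function $\psi$ and any $t\le t_2$,

$$\operatorname{Lip}\big(e_i^\top P_{\rm out}\psi(x(t))\big)\le N^{-\Omega(1)}\operatorname{Lip}\psi. \tag{8}$$

Taking $\psi=s$ and using oddness, we find that w.h.p. $F(t)=P_{\rm out}s(x(t))$ satisfies $\|F(t)\|_\infty=N^{-\Omega(1)}$ on $[0,t_2]$. For $i,j$ in the same block,

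$$\dot x_i-\dot x_j=-(x_i-x_j)-\frac p{q-1}\big(s(x_i)-s(x_j)\big)+(1-p)(F_i-F_j).$$

Since $s$ is non-decreasing, $|x_i(t_1)-x_j(t_1)|\le2e^{-t_1}+2\max_{t\le t_1}\|F(t)\|_\infty=N^{-\Omega(1)}$.

*Step 2: almost every block has chosen a sign.* By (4) and (7), w.h.p. $\|x(t)-e^{-t}\xi\|_\infty=o(1)$ on $[0,t_1]$. Truncate at radius $1$ before $t_0=\log(2\kappa)$ and at radius $1/\kappa$ afterwards. Then w.h.p. $x(t_1)=y(t_1)$.

The truncated system is linear after $t_0$, so its matrix $J(t_1,0)$ is at least $e^{-t_0}M_{t_1-t_0}$. By the table, the rows of this lower bound have norm at least $1/(C\log N)$. With $\theta=(\log N)^{-2}$, item 2 of Lemma 2 gives $\mathbb P(|x_j(t_1)|\le2\theta)=o(1)$, uniformly in $j$.

Take $\psi$ with values in $[0,1]$, equal to $1$ on $[-\theta,\theta]$, vanishing outside $[-2\theta,2\theta]$, and $1/\theta$-Lipschitz. Each entry of $P_{\rm out}\psi(x(t_1))$ has mean $o(1)$. By (4) and (8), w.h.p. all these entries are $o(1)$.

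Let $\mathcal V_\pm$ be the union of the blocks on which $\pm x(t_1)\ge\theta/2$. Let $f_i^\pm$ be the fraction of the outside neighbors of $i$ that lie in $\mathcal V_\pm$. By Step 1, every $j$ with $|x_j(t_1)|>\theta$ belongs to $\mathcal V_+\cup\mathcal V_-$. Therefore $f_i^++f_i^-=1-o(1)$ for every $i$.

*Step 3: the blocks saturate and freeze.* On $[t_1,t_2]$, the minimum $m$ of $x$ over a block of $\mathcal V_+$ satisfies, almost everywhere,

$$\dot m\ge p\,s(m)-m-N^{-\Omega(1)}.$$

The right side is at least $(\kappa\lambda-1)m/2$ when $\theta/2\le m\le1/\kappa$. Hence $m(t_2)\ge1/\kappa$. The same argument applies to $\mathcal V_-$, so $s(x(t_2))=\pm1$ on $\mathcal V_\pm$.

It follows that $f_i^+-f_i^-=F_i(t_2)+o(1)=o(1)$, and thus $f_i^\pm=\frac12+o(1)$ for all $i$. Averaging over $i$ gives the sizes of $\mathcal V_\pm$.

Finally, whenever $x\ge1/\kappa$ on $\mathcal V_+$, each $i\in\mathcal V_+$ receives the input

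$$(Ps(x))_i\ge p+(1-p)(2f_i^+-1)=\lambda-o(1)>1/\kappa .$$

This condition is therefore forward invariant, and $\liminf x_i(t)\ge\lambda-o(1)$. The case of $\mathcal V_-$ is symmetric. ∎

### D. Synchronization under binary communication

Letting $\kappa\to\infty$ in $\lambda_c$ suggests the threshold $\lambda=\alpha$ for the sign signal. Lemma 3 no longer applies, so a different argument is needed. We establish this threshold for $\alpha>2/3$.

A *solution* is now an absolutely continuous function with $x(0)=\xi$ and $\dot x=P\sigma-x$ almost everywhere, where $\sigma_j\in[-1,1]$ and $\sigma_j=\operatorname{sgn}x_j$ whenever $x_j\ne0$. This includes Carathéodory, Filippov and Krasovskii solutions. In the variables $\tau=e^t-1$ and $z=e^tx$, the dynamics becomes $z'=P\sigma$ with $z(0)=\xi$.

We use the following *barrier principle*. If $U'\ge P\operatorname{sgn}U$ on an interval and every entry of $U-z$ is initially positive, then every entry remains positive. Indeed, as long as they are positive, $\sigma\le\operatorname{sgn}U$ and $U-z$ is non-decreasing. Lower barriers are symmetric.

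Set

$$b=\operatorname{sgn}\xi,\qquad R_\tau=e^{\tau P}-I,\qquad \rho(\tau)=N^{-\alpha/2}e^{\lambda\tau}+N^{-1/2}e^\tau .$$

**Lemma 4.** Consider an $(\alpha,\lambda)$-family with $\alpha>2/3$, and a deterministic $\tau_1\ge0$ with $\rho(\tau_1)=N^{-\Omega(1)}$. Then w.h.p. every solution satisfies

$$\|z(\tau_1)-\xi-R_{\tau_1}b\|_\infty\le N^{o(1)}\big(N^{-3\alpha/4}e^{\tau_1}+\rho(\tau_1)^{3/2}\big).$$

*Proof.* Note that $\tau_1\le\frac12\log N$. Let $m=\max_{[0,\tau_1]}e^{-\tau}\rho(\tau)^{3/2}$, so $m\ge N^{-3\alpha/4}$. By log-convexity, the maximum is attained at an endpoint. Since $3\alpha/4>1/2$,

$$me^{\tau_1}\le C\big(N^{-3\alpha/4}e^{\tau_1}+\rho(\tau_1)^{3/2}\big)\le N^{-\Omega(1)}\rho(\tau_1). \tag{9}$$

As $e^{-\tau}\rho(\tau)$ is non-increasing, $me^\tau\le N^{-\Omega(1)}\rho(\tau)$ on all of $[0,\tau_1]$.

*Step 1: linearization at a fixed time.* We claim that there is $\omega=N^{o(1)}$, $\omega\ge2$, with the following property. For each fixed $\tau\le\tau_1$ and $|h|\le2\rho(\tau)$, with probability $1-O(N^{-5})$,

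$$\|P\operatorname{sgn}(\xi+R_\tau b+h\mathbf 1)-P(b+R_\tau b)-h\mathbf 1\|_\infty\le\omega me^\tau. \tag{10}$$

All estimates in this step hold with that probability. Write $R=R_\tau$ and $\rho=\rho(\tau)$. By Lemma 1, the rows of $R$ and $P$ have norm at most $N^{o(1)}\rho$. Their entries are at most $e^\tau/d\le me^\tau$, because those of $P^k$ are at most $1/d$ for $k\ge1$.

By Hoeffding's inequality, any vector $\tilde b$ of independent uniform signs satisfies $\|R\tilde b\|_\infty\le\omega_0\rho$, with $\omega_0=N^{o(1)}$. Put $\theta=(\omega_0+3)\rho<1$. To remove the dependence between $\xi$ and $Rb$, let $\tilde b_j=b_j$ if $|\xi_j|>\theta$, and let $\tilde b_j$ be a fresh uniform sign otherwise. These are independent uniform signs.

Given $\tilde b$, the $\xi_j$ are independent. Each is uniform on $[-\theta,\theta]$ with probability $\theta$, and otherwise lies outside this interval with sign $\tilde b_j$. Therefore

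$$\mathbb E[\operatorname{sgn}(\xi_j+v)\mid\tilde b]=(1-\theta)\tilde b_j+v\qquad(|v|\le\theta),$$

and the conditional variance is at most $4\theta$.

Let $X$ have independent, centered, bounded entries of variance $O(\theta)$. Bernstein's inequality [16] bounds $\|RX\|_\infty$ and $\|PX\|_\infty$ by $N^{o(1)}(\rho\sqrt\theta+e^\tau/d)$. This is at most some $\Gamma=N^{o(1)}me^\tau\le\rho$. We apply this bound three times.

- With $X=b-\tilde b$, it shows that $Rb+h\mathbf 1$ lies between the vectors $v^\pm=R\tilde b+(h\pm\Gamma)\mathbf 1$. These depend only on $\tilde b$ and satisfy $\|v^\pm\|_\infty\le\theta$.
- Conditionally on $\tilde b$, it shows that $P\operatorname{sgn}(\xi+v^\pm)$ is within $\Gamma$ of $P((1-\theta)\tilde b+v^\pm)$.
- With $X=b-(1-\theta)\tilde b$, it shows that $(1-\theta)P\tilde b$ is within $\Gamma$ of $Pb$.

By monotonicity of the sign function, the left side of (10) is at most $4\Gamma$. This proves the claim.

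*Step 2: barriers.* Let $w=R_\tau b$, so that $w'=P(b+w)$ and $\|w'\|_\infty\le\sqrt N$. Set

$$E(\tau)=2\omega(1+\tau)me^\tau\le\rho(\tau).$$

Apply (10) on a grid of mesh $N^{-2}$, with $h=\pm(E(\tau)+1/N)$. Between grid points, $w$ and $E$ vary by $o(1/N)$. Hence w.h.p., for all $\tau\le\tau_1$,

$$P\operatorname{sgn}(\xi+w+E\mathbf 1)\le w'+(E+\omega me^\tau+2/N)\mathbf 1\le w'+E'\mathbf 1,$$

and the symmetric inequality holds for $-E$. So $\xi+w\pm E\mathbf 1$ are barriers for every solution, and (9) completes the proof. ∎

**Theorem 3.** Let $s=\operatorname{sgn}$, $\alpha\in(2/3,1]$ and $\lambda\in[0,1)$.

1. If $\lambda<\alpha$, then on every $(\alpha,\lambda)$-family, w.h.p. every solution converges to $\operatorname{sgn}\big(\sum_id_i\operatorname{sgn}\xi_i\big)\mathbf 1$.
2. If $\lambda>\alpha$, then on $\mathcal G_{\alpha,\lambda}$, w.h.p. there are sets $\mathcal V_\pm$ of $(\frac12+o(1))N$ agents each, on which every solution satisfies $\liminf_{t\to\infty}(\pm x_i(t))\ge2\lambda-1-o(1)$.

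*Proof.* **1)** Let $\varepsilon=(\alpha-\lambda)/4$ and $\tau_1=(\frac12-\varepsilon)\log N$. Then $N^{-\alpha/2}e^{\lambda\tau_1}\le N^{-2\varepsilon}$ and $\rho(\tau_1)\le2N^{-\varepsilon}$. By Lemma 1 and Hoeffding's inequality, w.h.p.

$$\|R_{\tau_1}b-(e^{\tau_1}-1)(\pi^\top b)\mathbf 1\|_\infty\le N^{-2\varepsilon+o(1)}.$$

The error in Lemma 4 is $N^{-\varepsilon}N^{-\Omega(1)}$. By the central limit theorem, w.h.p. $|\pi^\top b|\ge N^{-1/2}/\log N$.

By symmetry, suppose that $\pi^\top b>0$. Then $z_i(\tau_1)>\xi_i+v$ for all $i$, where $v=N^{-\varepsilon}/(2\log N)$. Since $v^2d/\log N\to\infty$, Hoeffding's inequality gives $P\operatorname{sgn}(\xi+v\mathbf 1)\ge\frac v2\mathbf 1$ w.h.p. Consequently $z'\ge\frac v2\mathbf 1$ from $\tau_1$ onward. All states eventually become and remain positive, after which $\dot x=\mathbf 1-x$.

**2)** Let $\Pi$ be the matrix that averages over blocks. Let $u$ solve $u'=p\operatorname{sat}(u)$ with $u(0)=\Pi b$. It is constant on blocks, and its values on the $N/q$ blocks are independent and symmetric.

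There is $\delta\in(0,\alpha)$ such that the following bounds hold, the last two w.h.p.

(a) If $e^{p\tau}\le\sqrt q$, then $N^{-1/2}e^\tau\le N^{-\delta}$ and the rows of $R_\tau-e^{p\tau}\Pi$ have norm at most $N^{-\delta}$. The first bound follows from $\lambda>\alpha$. For the second, the table bounds the row norms by $C(N^{-1/2}e^\tau+q^{-1/2}+\zeta\log N)$.

(b) Simultaneously for all vectors $v$ that are constant on blocks,

$$\|P\operatorname{sgn}(\xi+v)-P\operatorname{sat}(v)\|_\infty\le N^{-\delta}.$$

Indeed, the empirical distribution function of $n$ independent samples deviates from its mean by more than $h$ in supremum norm with probability at most $2e^{-2nh^2}$ [19]. Apply this to the neighbors of each vertex within each block, and sum over blocks by Cauchy–Schwarz. The result is $C\sqrt{N\log N/(qd)}$, which is $N^{-\Omega(1)}$ because $\alpha>1/2$.

(c) For all $\tau\le\log N$, $\|P_{\rm out}\operatorname{sat}(u(\tau))\|_\infty\le N^{-\delta}$. Each entry is a weighted sum of independent symmetric variables, one per block. The squared weights sum to $q\|e_i^\top P_{\rm out}\Pi\|^2\le q/N+\zeta^2$. Hoeffding's inequality on a time grid gives the bound.

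Let $\varepsilon=\delta/2$, and define $\tau_1$ and $\tau_2\le\log N$ by

$$q^{-1/2}e^{p\tau_1}=N^{-\varepsilon},\qquad \tau_2=\tau_1+\frac{\varepsilon\log N+\log\log N+1}p .$$

W.h.p. $\|\Pi b\|_\infty\le q^{-1/2}\log N$, so $u(\tau_1)=e^{p\tau_1}\Pi b$. By (a), $\rho(\tau_1)=N^{-\varepsilon+o(1)}$. Lemma 4, (a) and Hoeffding's inequality then give, w.h.p.,

$$\|z(\tau_1)-\xi-u(\tau_1)\|_\infty<E_1,\qquad E_1=N^{-3\varepsilon/2+o(1)}.$$

Put $E(\tau)=E_1(2e^{\tau-\tau_1}-1)$, so that $E'\ge E+2N^{-\delta}$. By (b) and (c), on $[\tau_1,\tau_2]$,

$$P\operatorname{sgn}(\xi+u+E\mathbf 1)\le p\operatorname{sat}(u)+(E+2N^{-\delta})\mathbf 1\le u'+E'\mathbf 1,$$

and symmetrically for $-E$. Thus $\xi+u\pm E\mathbf 1$ are barriers. Since $\lambda>2/3$,

$$E(\tau_2)=N^{\varepsilon(1/\lambda-3/2)+o(1)}\to0 .$$

Let $\mathcal V_\pm$ be the union of the blocks on which $\pm\Pi b\ge q^{-1/2}/\log N$. By the central limit theorem and the law of large numbers, w.h.p. each contains $(\frac12+o(1))N$ agents. On $\mathcal V_\pm$ we have $\pm u(\tau_2)\ge2$, and hence $\pm z(\tau_2)>0$.

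In a block whose states are all positive, every agent receives an input of at least $2p-1>0$. The block therefore stays positive, and $\liminf x_i(t)\ge2p-1$ on it. Negative blocks are symmetric. ∎

## IV. CONCLUSIONS AND FUTURE WORK

Worst-case synchronization is governed by the spectral gap. Under Assumptions 1 and 2, typical uniform synchronization is governed by the mixing time, with threshold $t_{\rm mix}=\frac\kappa{\kappa-1}\log N$. For degrees $N^\alpha$, this gives the optimal bound $\alpha+(1-\alpha)/\kappa$ on the second eigenvalue. Its limit $\alpha$ is the threshold for binary communication when $\alpha>2/3$.

Several cases are not settled here. We do not treat the critical window, signals that are not odd, or the sign signal with $\alpha\le2/3$. Above the threshold, we prove that disagreement returns on every graph sequence satisfying Assumption 1, but we prove that it persists only for the examples of Theorems 2 and 3. Characterizing the graphs on which it persists remains open.

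## REFERENCES

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] N. R. Chowdhury, I.-C. Morărescu, S. Martin, and S. Srikant, "Continuous opinions and discrete actions in social networks: a multi-agent system approach," arXiv:1602.02098, 2016.

[3] F. Ceragioli and P. Frasca, "Consensus and disagreement: the role of quantized behaviors in opinion dynamics," *SIAM J. Control Optim.*, vol. 56, 2018.

[4] R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, "Multiagent decision-making dynamics inspired by honeybees," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[5] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[6] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, 2023.

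[7] A. Couthures, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "Global synchronization of multi-agent systems with nonlinear interactions," arXiv:2503.10205, 2025.

[8] A. Couthures, G. Bainier, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "From consensus to robust clustering: multi-agent systems with nonlinear interactions," arXiv:2511.21228, 2025.

[9] A. Couthures, A. Varma Jayakumar, V. S. Varma, I.-C. Morărescu, S. Lasaulce, and A. Girard, "Social learning community detection with nonlinear interaction," arXiv:2606.00268, 2026.

[10] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

[11] D. Sclosa and M. Tanzi, "Action convergence of nonlinear operators and coupled dynamics on graph limits," arXiv:2611.40918, 2026.

[12] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, and L.-Y. Tan, "Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs," *Stochastic Process. Appl.*, vol. 126, 2016.

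[13] G. Goel and A. Sah, "Majority dynamics on sparse random graphs," arXiv:2609.14957, 2026.

[14] M. Hairer, K. Lê, and T. Rosati, "The Allen–Cahn equation with generic initial datum," arXiv:2201.08426, 2022.

[15] C. Piernot and K. Ying, "Central limit theorem for the Allen–Cahn equation with supercritical random initial conditions," arXiv:2604.08623, 2026.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
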